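# An exact Kullback oracle inequality with optimal penalty term for a Gaussian vector with unknown variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the mean and the variance of a Gaussian vector in $\mathbb R^n$ under Kullback loss, in competition with all the models that set some components of the mean to zero. We prove an oracle inequality with leading constant one, in deviation and in expectation. Its penalty term is $C\,\mathrm{pen}^*(k)$, where $C>1$ is arbitrarily close to one and $\mathrm{pen}^*$ is explicit. We show that $\mathrm{pen}^*$ is asymptotically optimal, constant included, whether the proportion $k/n$ of non-zero components tends to $0$, to $1$, or to any value in between. This improves the main theorem of Huet (2006).

**Mathematics Subject Classification.** 62G05, 62C20.

**Keywords and phrases.** Kullback risk, model selection, oracle inequality, unknown variance.

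## Introduction

We observe
$$X=m+\tau\varepsilon,\qquad \varepsilon\sim\mathcal N_n(0,I_n),$$
where $m\in\mathbb R^n$ and $\tau>0$ are unknown. For $J\subset\{1,\dots,n\}$, let $x_J$ be the vector $x$ with its components outside $J$ set to zero. We write $\langle x,y\rangle_n=n^{-1}\sum x_iy_i$ and $\|x\|_n^2=\langle x,x\rangle_n$. The loss is the Kullback–Leibler divergence
$$\mathcal K_{(m,\tau^2)}(g,\sigma^2)=\frac n2\left\{\log\frac{\sigma^2}{\tau^2}-1+\frac{\tau^2+\|m-g\|_n^2}{\sigma^2}\right\}.$$
Its minimum over $\sigma$ and over the vectors $g$ supported by $J$ is the bias
$$B(J)=\frac n2\log\left(1+\frac{\|m_{J^c}\|_n^2}{\tau^2}\right).$$

Huet [10] selects the set $\widehat J$ that minimises
$$\mathrm{crit}(J,\mathrm{pen})=\frac n2\log\|X_{J^c}\|_n^2+\mathrm{pen}(|J|).\tag{1}$$
Let $C>1$, and let pen exceed an explicit bound that depends on $C$. Her Theorem 2.1 states that, with high probability,
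$$\mathcal K_{(m,\tau^2)}\big(X_{\widehat J},\|X_{\widehat J^c}\|_n^2\big)\le\frac{2C}{C-1}\inf_J\{B(J)+\mathrm{pen}(|J|)\}+K_n(C).\tag{2}$$
The remainder $K_n(C)$ is of order $\log n$ when the dimensions are at most $n/2$.

Our aim is to replace the factor $2C/(C-1)$ by one and to find the smallest function that can then take the place of pen. Let $Z\sim\mathcal N(0,1)$, let $z_\rho$ satisfy $\mathrm{pr}(|Z|>z_\rho)=\rho$, and set
$$q(\rho)=\mathrm E\big(Z^2\mathbf 1_{|Z|\le z_\rho}\big),\qquad q_k=q(k/n),\qquad \mathrm{pen}^*(k)=\frac n2\log\frac1{q_k},\tag{3}$$
with $q_0=1$. We construct an estimator whose risk is at most
$$\inf_J\{B(J)+C\,\mathrm{pen}^*(|J|)\}+\kappa(C),$$
where $J$ ranges over the subsets of all but a bounded number of dimensions (Theorem 2.1 and Corollary 2.2). No estimator achieves this with $C<1$ (Theorem 2.3).

Our estimator uses the criterion (1) twice, and then shrinks the observations instead of keeping or discarding them. Theorem 2.4 shows that Huet's estimator also has leading constant one if the penalty is large enough. It also shows that no choice of $\widehat J$ attains the optimal bound in all dimensions.

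## 1. The method

Fix $C\in(1,2]$. Set $\eta=(C-1)/5$ and $d=\lceil3/\eta\rceil$, and assume $n\ge2d$. Let $J_k$ be the set of indices of the $k$ largest $|X_i|$, and let $T_k=\|X_{J_k^c}\|_n^2$.

**The variance.** We use the minimal value of the criterion (1) for the penalty $(1+\eta)\mathrm{pen}^*$:
$$\widehat\sigma^2=\min_{0\le k\le n-d}T_k\,q_k^{-1-\eta}.$$

**The shrinkage functions.** For $\nu\in(0,2)$, solve $2\psi'=\psi^2-u^2+\nu$, $\psi(0)=0$, up to the first positive zero $y$ of $\psi'$. Continue $\psi$ as a constant beyond $y$, and extend it to an odd function. By Lemma 8.4, $\psi$ is of class $C^1$ and
$$0\le\psi'\le1,\qquad|\psi(u)|\le\min(|u|,y),\qquad2\psi'(u)-\psi(u)^2=\nu-\min(u^2,y^2).\tag{4}$$
By the same lemma, for each $1\le l\le n/2$ we can choose $\nu$ such that
$$\nu-\frac ln\,y^2\ge2\beta_l,\qquad\text{where }\beta_l=\frac{q_l}{\sqrt{q_l+l/n}}.\tag{5}$$
Call the resulting function $\psi_l$. For $l=0$ take $\psi_0(u)=u$, $\nu=2$ and $y=\infty$, with the convention $0\cdot\infty=0$.

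**The mean.** Let $\widehat l$ minimise $T_l\,\beta_l^{-2}q_l^{-3\eta}$ over $0\le l\le n/2$. This is again a criterion of the form (1). Set
$$T=T_{\widehat l},\qquad I=\beta_{\widehat l}\,q_{\widehat l}^{\,\eta},\qquad\widetilde\sigma^2=T/I^2.$$
Let $r^2$ be the smallest integer power of $1+\eta/40$ that is at least $(1+\eta/40)T/I$. We define
$$\Phi_i=r\,\psi_{\widehat l}(X_i/r),\qquad\widehat m=X-\frac{\widehat\sigma^2}{\widetilde\sigma}\,\frac{\Phi}{\|\Phi\|_n}.$$
When $\widehat l=0$, this is the James–Stein type estimator $(1-\widehat\sigma^2/\|X\|_n^2)X$. Once the functions $\psi_l$ are available, the computation amounts to sorting the data.

## 2. Theorems

### 2.1. Control of the Kullback risk

Let
$$\mathcal O=\min_{|J|\le n-d}\{B(J)+C\,\mathrm{pen}^*(|J|)\}.$$

**Theorem 2.1.** *There is a constant $\kappa$, depending only on $C$, such that for all $n\ge2d$, $m\in\mathbb R^n$, $\tau>0$ and $0<x\le2\log n$,*
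$$\mathrm{pr}\left[\mathcal K_{(m,\tau^2)}(\widehat m,\widehat\sigma^2)\le\mathcal O+\kappa(1+x)\right]\ge1-e^{-x}.$$

We make three comments.

1. *The size of $\mathrm{pen}^*$.* By Lemma 8.1,
$$\mathrm{pen}^*(k)\sim k\log\frac nk\quad\text{if }\frac kn\to0,\qquad\mathrm{pen}^*(k)\sim\frac{3n}2\log\frac n{n-k}\quad\text{if }\frac kn\to1.$$

2. *Comparison with (2).* The choice $x=\log n$ gives a bound of the same form as (2), with coefficient one on the bias. With the variable weights of [10], the penalty contributes at least $24\,k\log(n/k)$ to (2), whatever the value of $C$. Here the constant is arbitrarily close to one. For $k\ge n/2$, the penalty required in [10] is at least of order $n\{n/(n-k)\}^3$, whereas $\mathrm{pen}^*$ is logarithmic in $n/(n-k)$.

3. *The remainder.* We have not tried to optimise $\kappa$. The value given by the proof is large.

In [10] the expected loss is bounded only on an event of high probability. No such restriction is needed here.

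**Corollary 2.2.** *There is a constant $\kappa'$, depending only on $C$, such that for all $n\ge2d$, $m$ and $\tau$,*
$$\mathrm E\,\mathcal K_{(m,\tau^2)}(\widehat m,\widehat\sigma^2)\le\mathcal O+\kappa'.$$

### 2.2. Optimality of the penalty term

Define the regret of an estimator $(\bar m,\bar\sigma^2)$ at dimension $k$ by
$$\mathrm{Reg}_n(k)=\sup_{m,\tau}\left\{\mathrm E\,\mathcal K_{(m,\tau^2)}(\bar m,\bar\sigma^2)-\min_{|J|\le k}B(J)\right\}.$$

**Theorem 2.3.** *Consider any sequence of estimators whose risk at $(m,\tau)=(0,1)$ is $o(n)$. For every sequence $k=k(n)$ in $\{1,\dots,n-1\}$,*
$$\liminf_{n\to\infty}\frac{\mathrm{Reg}_n(k)}{\mathrm{pen}^*(k)}\ge1.$$

An inequality like that of Corollary 2.2 implies a bounded risk at $m=0$. Hence it cannot hold with a factor $C<1$, even along a single sequence of dimensions.

Conversely, let $d_n\to\infty$. Let $C=C_n$ decrease to one so slowly that $d\le\min(d_n,n/2)$ and $\kappa'=o(\log n)$. Since $\mathrm{pen}^*$ is increasing and $\mathrm{pen}^*(1)\sim\log n$, our estimator then satisfies
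$$\mathrm{Reg}_n(k)=(1+o(1))\,\mathrm{pen}^*(k)\qquad\text{uniformly in }1\le k\le n-d_n.$$

### 2.3. The penalised likelihood estimator

**Theorem 2.4.** *(i) There is an absolute constant $A_0$ with the following property. Let $A\ge A_0$ and $n\ge30$, and let $\widehat J$ minimise $\mathrm{crit}(J,A\,\mathrm{pen}^*)$ over $|J|\le n/2$. Then $(X_{\widehat J},\|X_{\widehat J^c}\|_n^2)$ satisfies the conclusions of Theorem 2.1 and Corollary 2.2, with constants depending only on $A$ and with $\mathcal O$ replaced by*
$$\min_{|J|\le n/2}\{B(J)+2A\,\mathrm{pen}^*(|J|)\}.$$

*(ii) For any rule selecting a proper subset $\widehat J$, and any $1\le k<n$, the estimator $(X_{\widehat J},\|X_{\widehat J^c}\|_n^2)$ has*
$$\mathrm{Reg}_n(k)\ge\frac n2\left\{\frac k{n-k}-\log\frac n{n-k}\right\}.$$

The ratio of the last bound to $\mathrm{pen}^*(k)$ tends to infinity as $k/n\to1$. Thus Corollary 2.2 cannot be obtained within the collection of estimators used in [10].

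## 3. Comparison with other results

### 3.1. Kullback loss

After [10], the closest work is that of Baraud, Giraud and Huet [2]. They treat general collections of linear models with unknown variance, and their Theorem 3 bounds the unrestricted Kullback risk. Their leading constants are larger than one.

For known variance and $k/n\to0$, Mukherjee and Johnstone [12] show that $k\log(n/k)$ is the asymptotic minimax Kullback risk of product Gaussian density estimators over the vectors with at most $k$ non-zero components. The case $k/n\to0$ of Theorem 2.3 is therefore essentially known; we include a short proof. To our knowledge, the upper bounds and the identification of (3) as the optimal regret are new.

### 3.2. Quadratic loss

When $\tau$ is known, minimal penalties are studied by Birgé and Massart [4]. The sharp constant for $k/n\to0$ is attained adaptively in [1, 16, 18].

When $\tau$ is unknown, inequalities with leading constant one are proved for square-root penalised estimators by Stucky and van de Geer [15]. Bellec [3] proves them for aggregation, given a sufficiently accurate variance estimator. Comminges et al. [7] obtain optimal rates, up to constants, when $k$ is at most a small fraction of $n$.

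Theorem 2.1 makes no sparsity assumption, so $\tau$ need not be estimable. The value of $\mathrm{pen}^*(k)$ for $k$ proportional to $n$ comes from this difficulty: a Gaussian signal cannot be told apart from noise.

### 3.3. Origin of the tools

The form of $\widehat m$ is suggested by Stein's identity [14]. It is related to the divergence-free denoisers of Tachella, Davies and Jacques [17], where an inverse Fisher information replaces the unknown variance. The Riccati equation in (4) is of the kind satisfied by Huber's least informative distributions [9]. Lemma 8.3 is a one-dimensional use of the Gaussian change of variables formula [13]. The Hermite argument in Lemma 8.5 is Chernoff's [5]. The sparse prior in Section 6 is a standard variant of the one in [8].

## 4. Proof of Theorem 2.1

We divide the data by $\tau$ and assume $\tau=1$. The possible values of $r^2$ still form a deterministic geometric grid of ratio $1+\eta/40$, which is all we use about the grid.

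The letter $c$ denotes positive constants that depend only on $C$ and may change from line to line. Constants $c_\gamma$ may also depend on a parameter $\gamma$. We write
$$\mathcal K=\mathcal K_{(m,1)}(\widehat m,\widehat\sigma^2),\qquad p_k=1-q_k,\qquad L_k=\log(1/q_k)\ge p_k.$$

**Proposition 4.1.** *For all $n\ge2d$, we have $\mathrm E(\mathcal K-\mathcal O)_+^2\le cn^2$. Moreover, there is $n_0=n_0(C)$ such that, for $n\ge n_0$ and $1\le x\le3\log n$,*
$$\mathrm{pr}(\mathcal K>\mathcal O+cx)\le ce^{-x}.$$

The theorem follows. For large $n$, take $c\ge1$ and apply the second assertion with $x+1+\log c$ in place of $x$. For the finitely many other values of $n$, the first assertion gives $\mathrm{pr}(\mathcal K>\mathcal O+\kappa)\le n^{-2}$ once $\kappa$ is large enough.

### 4.1. Proof of Proposition 4.1

Let $J$ achieve the minimum in $\mathcal O$. Set
$$k=|J|,\qquad s^2=1+\|m_{J^c}\|_n^2,\qquad Y=m_{J^c}+\varepsilon,\qquad\delta=\sqrt{x/n}.$$
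Then $2\mathcal O/n=\log s^2+CL_k$. By increasing $n_0$, we can make $\delta$ as small as we wish. Define
$$\alpha_0=\|\varepsilon\|_n^2-1,\qquad\alpha=\langle\varepsilon,Y\rangle_n-1,\qquad\alpha_J=\|\varepsilon_J\|_n^2-\frac kn,$$
so that
$$S^2:=\|X_{J^c}\|_n^2+\frac kn=s^2+2\alpha-\alpha_0-\alpha_J.\tag{6}$$
We write $l=\widehat l$ and set
$$t=\frac1{\widehat\sigma^2},\qquad t'=\min(t,1),\qquad b=\frac{\widehat\sigma^2}{\widetilde\sigma^2},\qquad a=1-b,$$
$$R=\frac{\|X_{J^c}\|_n^2}{\widehat\sigma^2q_k^{1+\eta}},\qquad w=\frac k{nq_k},\qquad G=p_l+a^2+(1-1/R)^2.$$

Lemma 8.1 gives $q_l\ge1/16$ and $q_l\le\beta_l\le\sqrt{q_l}$. By the definition of $\widehat\sigma^2$, we get $R\ge1$ and $b\le q_l^\eta\le1-\eta p_l$. Hence
$$\eta p_l\le a\le1,\qquad\frac1{256}\le I\le1,\qquad1-I\le2p_l.\tag{7}$$
Expanding the loss gives
$$\frac2n\mathcal K=\log\widehat\sigma^2+(2t-1)a+t\alpha_0+2\Delta,\qquad\Delta=\frac1{\widetilde\sigma^2}-\frac{\langle\varepsilon,\Phi\rangle_n}{\widetilde\sigma\|\Phi\|_n}.\tag{8}$$

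We use three lemmas, proved in Sections 4.2 to 4.4. The first is valid for any fixed set $J$.

**Lemma 4.2.** *We have $\mathrm E\,t^4\le c$. For $1\le x\le3\log n$ there is an event $\Omega$, with $\mathrm{pr}(\Omega^c)\le ce^{-x}$, on which*

- *(a) $|\alpha_0|+|\alpha|/s\le c\delta$ and $|\alpha_J|\le c\delta(\sqrt{p_k}+\delta)$;*
- *(b) $\|\varepsilon_H\|_n^2\le c(p_{|H|}+\delta^2)$ for every set $H$;*
- *(c) $\widehat\sigma^2\ge1-c\delta$.*

**Lemma 4.3.** *Almost surely, $(2t'-1)a-\log(R+wt)\le3\eta L_k-\eta G/48$.*

**Lemma 4.4.** *For $n\ge n_0$, on $\Omega\cap\{R\le e^{12}\}$ and outside an event of probability at most $ce^{-x}$,*
$$2\Delta\le-\frac{2\alpha}{I\widetilde\sigma^2}+\frac\eta{100}(p_k+p_l)+c\delta^2.$$

We start with a rough bound. Since $\|\widehat m-m\|_n^2\le2\|\varepsilon\|_n^2+2\widehat\sigma^2$,
$$\frac2n(\mathcal K-\mathcal O)\le\log\frac{S^2}{s^2}-\log R+1+t(1+2\|\varepsilon\|_n^2).\tag{9}$$
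As $S^2/s^2\le2+2\|\varepsilon\|_n^2$ and $\mathrm Et^4\le c$, this proves the first assertion.

On $\Omega$ and for $n\ge n_0$, we have $t\le2$, $\|\varepsilon\|_n^2\le2$ and $1/2\le S^2/s^2\le2$. If $R>e^{12}$, then (9) gives $\mathcal K\le\mathcal O$. We may therefore assume $R\le e^{12}$. In that case
$$s^2\le2S^2\le2(e^{12}+2)\widehat\sigma^2\le c\widetilde\sigma^2.\tag{10}$$

We have $\widehat\sigma^2(R+wt)\le S^2q_k^{-1-\eta}$ and $\log S^2\le\log s^2+(S^2-s^2)/s^2$. Combining these inequalities with (6), (8) and Lemmas 4.3 and 4.4, we obtain
$$\frac2n\mathcal K\le\log s^2+(1+4\eta)L_k-\frac{\eta G}{48}+\frac\eta{100}(p_k+p_l)+c\delta^2+W,\tag{11}$$
where
$$W=\alpha_0\left(\frac1{\widehat\sigma^2}-\frac1{s^2}\right)+2\alpha\left(\frac1{s^2}-\frac1{I\widetilde\sigma^2}\right)-\frac{\alpha_J}{s^2}+2(t-t')a.$$

We claim that
$$\left|\frac{s^2}{\widehat\sigma^2}-1\right|+\left|\frac{s^2}{I\widetilde\sigma^2}-1\right|\le c(\delta+p_k+\sqrt G).$$
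If $k>n/2$, then $p_k\ge1/2$, and the claim follows from (7) and (10). If $k\le n/2$, write
$$\frac{s^2}{\widehat\sigma^2}=R\,q_k^{1+\eta}\,\frac{s^2}{S^2-k/n},\qquad\frac{s^2}{I\widetilde\sigma^2}=\frac{s^2}{\widehat\sigma^2}\,\frac{1-a}I.$$
By (6), (7) and $k/n\le p_k$, each factor is bounded and lies within $c(\delta+p_k+\sqrt G)$ of one. This proves the claim.

Lemma 4.2 now gives
$$W\le c\delta\big(\delta+\sqrt{p_k}+\sqrt G\big)\le\frac\eta{100}(p_k+G)+c\delta^2.$$
We insert this in (11) and use $p_k\le L_k$, $p_l\le G$ and $C=1+5\eta$. The result is $\mathcal K\le\mathcal O+cx$. ∎

### 4.2. Proof of Lemma 4.2

Part (a) follows from the Gaussian tail bound and from the inequality $\mathrm{pr}(|\chi_j^2-j|>2\sqrt{jx}+2x)\le2e^{-x}$ of [11, Lemma 1].

A 1-Lipschitz function of $\varepsilon$ exceeds its mean by more than $\sqrt{2u}$ with probability at most $e^{-u}$ [6]. We apply this to $\max_{|H|=j}\|\varepsilon_H\|$ with $u=x+2\log(j+1)$. By Lemma 8.1, the mean is at most $\sqrt{np_j}$. For $\gamma\in(0,1)$,
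$$\log(j+1)\le\gamma^2j+c_\gamma\le\gamma^2np_j+c_\gamma.\tag{12}$$
Thus, outside an event of probability at most $e^{-x}$,
$$\|\varepsilon_H\|_n\le(1+2\gamma)\sqrt{p_{|H|}}+c_\gamma\delta\qquad\text{for all }H.\tag{13}$$
This gives (b).

The statistic $\widehat\sigma^2$ is nondecreasing in each $|X_i|$, and $|X_i|$ is stochastically larger than $|\varepsilon_i|$. It therefore suffices to prove the remaining statements for $m=0$. Choose $\theta\in(0,1)$ with $e^3\theta^\eta\le1/4$.

If $j\le(1-\theta)n$, then $q_j\ge\theta^3/2$. By (a) and (13) with $\gamma=\eta\theta^3/16$,
$$T_j\ge q_j-8\gamma p_j-c\delta\ge q_j(1-\eta p_j)-c\delta\ge q_j^{1+\eta}(1-c\delta).$$

For any $j\le n-d$, put $i=n-j$. We use the Chernoff bound $\mathrm{pr}(\chi_i^2\le u)\le(eu/i)^{i/2}$, together with $\binom ni\le(en/i)^i$ and $q_j\le(i/n)^3$. A union bound gives
$$\mathrm{pr}\big(T_j\le vq_j^{1+\eta}\big)\le\big\{e^3v\,(i/n)^{3\eta}\big\}^{i/2}.\tag{14}$$
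For $v=1$ and $d\le i\le\theta n$, the right side is at most $2^{-i}(i/n)^3$. The sum over these $i$ is at most $cn^{-3}\le ce^{-x}$, which proves (c).

Finally, $d\ge15$, so (14) gives $\mathrm{pr}(\widehat\sigma^2\le v)\le cv^7$ for small $v$. Hence $\mathrm Et^4\le c$. ∎

### 4.3. Proof of Lemma 4.3

If $k>n/2$, then $q_k\le1/8$ and $w\ge4$. Hence $\log(R+wt)\ge\log(1+4t')\ge t'\ge(2t'-1)a$. Since $G\le3$ and $L_k\ge1$, the lemma holds in this case.

Let $k\le n/2$. The function $u\mapsto(2u-1)a-\log(R+wu)$ is convex, and $t'\le t$. It is thus enough to bound this function at $u=0$ and $u=1$.

At $u=0$, (7) gives
$$a+\log R\ge\frac{\eta p_l+a^2}2+(1-1/R)^2\ge\frac{\eta G}{48}.$$

For $u=1$, set $b_0=1/\{R(1+w)\}$ and $a_0=1-b_0\ge1-1/R$. Since $\beta_k^{-2}=(1+w)/q_k$, the definition of $\widehat l$ gives
$$\widetilde\sigma^2q_l^{-\eta}\le\|X_{J^c}\|_n^2(1+w)\,q_k^{-1-3\eta}.\tag{15}$$
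Equivalently, $bq_l^\eta\ge b_0q_k^{2\eta}$. Therefore $b(1-\eta p_l)\ge b_0-2\eta L_k$, and
$$a\le a_0+2\eta L_k-\eta bp_l,\qquad a^2\le a_0^2+4\eta L_k.$$
The arithmetic–geometric mean inequality and a comparison of power series give
$$R+w\ge2(1-a_0)^{-1/2}-1\ge e^{a_0}+a_0^2/4.$$
Hence $\log(R+w)\ge a_0+\log\{1+a_0^2/(4e)\}\ge a_0+a_0^2/12$. It follows that
$$a-\log(R+w)\le3\eta L_k-\eta bp_l-\frac{a^2+(1-1/R)^2}{24}.$$
By (7), $\eta bp_l+a^2\ge\eta(b+a)p_l=\eta p_l$. The right side is therefore at most $3\eta L_k-\eta G/48$. ∎

### 4.4. Proof of Lemma 4.4

Set $r_0^2=T/I=I\widetilde\sigma^2$. The definition of $r$ gives
$$(1+\eta/40)\,r_0^2\le r^2\le(1+\eta/16)\,r_0^2.\tag{16}$$
Let $\nu$ and $y$ be the parameters of $\psi_l$, and define
$$P=\|\Phi\|_n^2,\qquad D_i=1-\psi_l'(X_i/r),\qquad D=\frac1n\sum_iD_i,\qquad V=\frac1n\sum_{i\notin J_l}(X_i^2-r^2y^2)_+.$$
We proceed in four steps.

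**First step: the range of $r$.** By (10), $r\ge s/c$. If $k\le n/2$, (15) also gives $r\le cs$.

So, for a large constant $M$, the inequality $r>Ms$ forces $k>n/2$, and hence $p_k\ge1/2$. It also forces $\widetilde\sigma\ge Ms/2$, so that
$$2|\Delta|+\frac{2|\alpha|}{I\widetilde\sigma^2}\le\frac cM\le\frac\eta{200}.$$
The lemma holds in that case. We fix such an $M=M(C)$ and assume from now on that $s/M\le r\le Ms$. This interval contains at most $c$ grid points.

**Second step: a deviation form of Stein's identity.** Let $0<\gamma\le1/2$. For deterministic values of $l$ and $r$, the variable $Y_i-\Phi_i$ is a function of $\varepsilon_i$ with derivative $D_i\in[0,1]$.

We apply Lemma 8.3 with $\lambda=\gamma/s^2$ to each coordinate. We then use independence, Markov's inequality at level $x+2\log(l+1)$, and a union bound over $(l,r)$. By (12), outside an event of probability at most $ce^{-x}$, the selected values satisfy
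$$\langle\varepsilon,Y-\Phi\rangle_n\le(1+\gamma)D+\frac\gamma{2s^2}\|Y-\Phi\|_n^2+s^2(2\gamma p_l+c_\gamma\delta^2).\tag{17}$$

**Third step: use of the differential equation.** By (4),
$$\Phi_i^2+2r^2D_i=(2-\nu)r^2+\min(X_i^2,r^2y^2).\tag{18}$$
Averaging over $i$ and using (5), we get $P+2r^2D\le T-V+2r^2(1-\beta_l)$. Moreover,
$$1-I\ge1-\beta_l+\eta p_l/16\ge(1+\eta/16)(1-\beta_l).$$
We divide the former inequality by $2r_0^2$ and use (16):
$$\left(1+\frac\eta{40}\right)D+\frac V{2r_0^2}\le1-\frac I2\left(1+\frac PT\right).\tag{19}$$

Next we bound $\|Y-\Phi\|_n^2$. For $i\notin J$, we have $Y_i=X_i$, and (4) and (18) give
$$(X_i-\Phi_i)^2\le X_i^2-\Phi_i^2\le2r^2D_i+(X_i^2-r^2y^2)_+.$$
For $i\in J$, we have $(Y_i-\Phi_i)^2\le2\varepsilon_i^2+2\min(X_i^2,r^2y^2)$. Hence
$$\|Y-\Phi\|_n^2\le2r^2D+V+\|X_{J_l\setminus J}\|_n^2+2\|\varepsilon_J\|_n^2+2r^2\frac lny^2+2\|X_{J\setminus J_l}\|_n^2.$$
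By (5), $(l/n)y^2\le2p_l$. The sets $J$ and $J_l$ both minimise criteria covered by Lemma 8.2, since $C\le2$ and $1\le\beta_j^{-2}q_j^{-3\eta}\le q_j^{-3}$. That lemma gives
$$\|m_{J_l\setminus J}\|_n^2\le2s^2(p_k+p_l),\qquad\|X_{J\setminus J_l}\|_n^2\le3T(p_k+p_l).$$
With Lemma 4.2(b) and $T\le r^2\le M^2s^2$, we obtain
$$\|Y-\Phi\|_n^2\le2r^2D+V+cs^2(p_k+p_l+\delta^2).$$

We insert this in (17) and require $\gamma(1+M^2)\le\eta/40$. The terms in $D$ and $V$ are then at most the left side of (19). Since $\langle\varepsilon,Y\rangle_n=1+\alpha$,
$$\langle\varepsilon,\Phi\rangle_n\ge\frac I2\left(1+\frac PT\right)+\alpha-s^2\zeta,\qquad\zeta=c\gamma(p_k+p_l)+c_\gamma\delta^2.\tag{20}$$

**Fourth step: normalisation.** Let $h=\lfloor n/2\rfloor$. The definition of $\widehat l$ gives $T\le16^3T_h$. So at least $n/2$ coordinates satisfy $X_i^2\ge T_h\ge r^2/c$.

By (4) and (5), $2\psi_l'(u)\ge1/8-u^2$, and thus $\psi_l(u)\ge u/32$ on $[0,1/3]$. Since $\psi_l$ is odd and nondecreasing, $P\ge r^2/c\ge T/c$. In other words, $v=\sqrt{T/P}$ is at most $c$.

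We multiply (20) by $\widetilde\sigma/\sqrt P=v/I$:
$$1-\widetilde\sigma^2\Delta\ge1+\frac{(v-1)^2}{2v}+\frac{v\alpha}I-cs^2\zeta\ge1+\frac\alpha I-\frac{v\alpha^2}{2I^2}-cs^2\zeta.$$
By (10) and Lemma 4.2(a),
$$\Delta\le-\frac\alpha{I\widetilde\sigma^2}+c\gamma(p_k+p_l)+c_\gamma\delta^2.$$
A sufficiently small $\gamma=\gamma(C)$ completes the proof. ∎

## 5. Proof of Corollary 2.2

Let $N=(\mathcal K-\mathcal O)_+$ and $u=\kappa(1+2\log n)$. Integrating the bound of Theorem 2.1 gives $\mathrm E\min(N,u)\le2\kappa$. By Proposition 4.1 and the Cauchy–Schwarz inequality,
$$\mathrm E(N\mathbf 1_{N>u})\le(cn^2\cdot n^{-2})^{1/2}.$$
Adding the two bounds proves the corollary. ∎

## 6. Proof of Theorem 2.3

By passing to subsequences, we may assume that $k/n\to\rho\in[0,1]$.

**The case $\rho>0$.** Let $\xi\sim\mathcal N_n(0,I_n)$ be independent of $\varepsilon$, and let
$$t_n=\mathrm E\min_{|J|=k}\|\xi_{J^c}\|_n^2\le1.$$
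We first check that
$$\log(1/t_n)\ge(1-o(1))L_k.\tag{21}$$
If $\rho<1$, then $t_n\to q(\rho)$, by the law of large numbers and uniform integrability.

If $\rho=1$, form $n-k$ disjoint blocks of size $N=\lfloor n/(n-k)\rfloor$. Let $J^c$ consist of the index of the smallest $|\xi_i|$ in each block. Since $\mathrm{pr}(|Z|>u)\le\exp(-u\sqrt{2/\pi})$, we have $\mathrm E\min_{i\le N}\xi_i^2\le\pi/N^2$. Thus $t_n\le4\pi(1-k/n)^3\le8\pi q_k$, and (21) follows.

Now take $\tau^2=t_n/n$ and the random mean $m=\sqrt{1-\tau^2}\,\xi$. By Jensen's inequality,
$$\mathrm E\min_{|J|\le k}B(J)\le\frac n2\log\frac{\tau^2+t_n}{\tau^2}.$$
Therefore
$$\frac2n\mathrm{Reg}_n(k)\ge\log\frac1{t_n}-\frac1n+\mathrm E\,\Gamma,\qquad\Gamma=\log\bar\sigma^2-1+\frac{\|m-\bar m\|_n^2}{\bar\sigma^2}.$$

The marginal law of $X$ is $\mathcal N_n(0,I_n)$. By assumption, $\Gamma_0=(2/n)\mathcal K_{(0,1)}(\bar m,\bar\sigma^2)$ then tends to zero in mean. It follows that $\bar\sigma^2\to1$ and $\|\bar m\|_n\to0$ in probability. As $\|m\|_n\to1$, we get $\Gamma\to0$ in probability.

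The inequality $2\log v+1/v\ge0$ shows that $\Gamma+2+\Gamma_0\ge0$. Fatou's lemma gives $\liminf\mathrm E\Gamma\ge0$. Since $L_k$ is bounded away from zero, (21) completes this case.

**The case $\rho=0$.** Take $\tau=1$, $N=\lfloor n/k\rfloor$ and $\mu=\theta\sqrt{2\log N}$, with $0<\theta<1$. In each of $k$ disjoint blocks of size $N$, choose one coordinate uniformly and independently, and give it mean $\mu$. All other means are zero, so $\min_{|J|\le k}B(J)=0$.

Let $g$ be the projection of $\bar m$ on the centred Euclidean ball of radius $\mu\sqrt k$. Then $\|g-m\|_n^2\le4\mu^2k/n\to0$. Minimising the loss over the variance gives
$$\mathcal K_{(m,1)}(\bar m,\bar\sigma^2)\ge\frac n2\log(1+\|g-m\|_n^2)\ge(1-o(1))\frac n2\|g-m\|_n^2.$$

In a block with true position $i$, the posterior probability $\varpi$ of that position is at most $\exp\{\mu(X_i-\max_{j\ne i}X_j)\}$, the maximum being taken over the block. This tends to zero in probability because $\theta<1$. The posterior mean minimises the quadratic Bayes risk, so
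$$n\,\mathrm E\|g-m\|_n^2\ge k\mu^2\,\mathrm E(1-\varpi)^2=(1-o(1))k\mu^2.$$
Hence $\mathrm{Reg}_n(k)\ge(\theta^2-o(1))k\log(n/k)$. We conclude by letting $\theta\to1$. ∎

## 7. Proof of Theorem 2.4

**(i)** We take $\tau=1$ and $A\ge2$. Let $J$ minimise the new bound, and keep the notation $k,s,Y,\alpha_0,\alpha,\delta$. We apply Lemma 4.2 with $C=2$, so the constants $c$ are absolute.

Put $H=\widehat J$, $l=|H|$ and $T=\|X_{H^c}\|_n^2$. Then $T\ge\widehat\sigma^2/256$. With $\mathcal K$ now denoting the loss of $(X_H,T)$,
$$\frac2n\mathcal K\le\log T+1+\frac{1+2\|\varepsilon\|_n^2}T,\qquad\log T\le\log\|Y\|_n^2+A(L_k-L_l).$$
These inequalities give the second moment bound of Proposition 4.1. They also show that, on $\Omega$ and for large $n$, we have $2\mathcal K/n\le\log s^2$ unless $u=T/s^2$ is at least $1/c$.

Assume $u\ge1/c$. Set $\omega=\|Y\|_n^2/s^2-1=(2\alpha-\alpha_0)/s^2$, so that $|\omega|\le c\delta$. Expanding the loss,
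$$\frac2n\mathcal K=\log s^2+\log u-\frac\omega u+\frac2T\left\{\|\varepsilon_J\|_n^2+\langle\varepsilon,X_{H\setminus J}-X_{J\setminus H}\rangle_n\right\}.$$
Lemma 8.2, applied to $J$ and to $H$, and Lemma 4.2(b) give
$$\|X_{H\setminus J}\|_n^2+\|X_{J\setminus H}\|_n^2\le cAT(p_k+p_l+\delta^2).$$
The last term of the expansion is thus at most $c\sqrt A(L_k+L_l+\delta^2)$.

We have $u\le\bar u=\exp\{\omega+A(L_k-L_l)\}$. For large $n$, the function $v\mapsto\log v-\omega/v$ increases on $[1/c,\infty)$. Also $|1-1/\bar u|\le c|\log\bar u|$. Hence
$$\log u-\frac\omega u\le A(L_k-L_l)+c\delta\{\delta+A(L_k+L_l)\}.$$
When $c\delta\le1/2$ and $c\sqrt A\le A/2$, we obtain
$$\frac2n\mathcal K\le\log s^2+2AL_k+c\sqrt A\,\delta^2.$$
This is the analogue of Proposition 4.1. We conclude as in Sections 4 and 5.

**(ii)** Let $f(v)=\log v-1+1/v$ for $v\le1$, and $f(v)=0$ for $v\ge1$. This function is convex and nonincreasing. For $\tau=1$, the loss is at least $(n/2)f(\|X_{\widehat J^c}\|_n^2)$ and at least $(n/2)(\log\|X_{\widehat J^c}\|_n^2-1)$.

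Take $m_i=\mu$ on a set $J$ of size $k$ and $m_i=0$ elsewhere. Fix $\varepsilon$ and let $\mu\to\infty$. If $\widehat J\supset J$, then $\|X_{\widehat J^c}\|_n^2\le\|\varepsilon_{J^c}\|_n^2$. Otherwise $\|X_{\widehat J^c}\|_n^2\ge\min_{i\in J}X_i^2/n$, which tends to infinity.

So the lower limit of the loss is at least $(n/2)f(\|\varepsilon_{J^c}\|_n^2)$. Fatou's lemma and Jensen's inequality give $\mathrm{Reg}_n(k)\ge(n/2)f(1-k/n)$. ∎

## 8. Useful lemmas

We denote the standard normal density by $\varphi$, and set $p_j=1$ for $j\ge n$.

**Lemma 8.1.** *We have $\frac12(1-\rho)^3\le q(\rho)\le(1-\rho)^3$, and $1-q(\rho)\sim2\rho\log(1/\rho)$ as $\rho\to0$. The sequence $(p_j)$ is nondecreasing and subadditive. For $j\le n$, we have $p_j\ge j/n$ and $\mathrm E\max_{|H|=j}\|\varepsilon_H\|_n^2\le p_j$.*

*Proof.* The quantile function $Q$ of $|Z|$ is convex, with $Q(0)=0$ and $Q'(0)=\sqrt{\pi/2}$. We have $q(\rho)=\int_0^{1-\rho}Q^2$. The two bounds follow from $Q(v)\ge v\sqrt{\pi/2}$ and $Q((1-\rho)v)\le(1-\rho)Q(v)$.

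The function $1-q(\rho)=\int_0^\rho z_u^2\,du=\rho+2z_\rho\varphi(z_\rho)$ is increasing and concave. This gives the stated properties of $(p_j)$, and Mills' ratio gives the equivalent. For the last assertion, take expectations in
$$\max_{|H|=j}\sum_{i\in H}\varepsilon_i^2\le jz_{j/n}^2+\sum_{i=1}^n(\varepsilon_i^2-z_{j/n}^2)_+.\qquad∎$$

**Lemma 8.2.** *Let $F(H)=f_0+\|v_{H^c}\|_n^2$, where $f_0\ge0$ and $v\in\mathbb R^n$. Let $\lfloor n/2\rfloor\le N<n$, $A\ge2$ and $1\le g(j)\le q_j^{-A}$. If $J$ minimises $F(H)g(|H|)$ over $|H|\le N$, then for every set $H$,*
$$\|v_{H\setminus J}\|_n^2\le AF(J)(p_{|J|}+p_{|H|}).$$

*Proof.* The left side equals $F(J)-F(J\cup H)$. Let $j=|J\cup H|$. If $j\le N$, then $F(J\cup H)\ge F(J)q_j^A\ge F(J)(1-Ap_j)$. If $j>N$, then $Ap_j\ge1$, so the last bound still holds. We conclude by subadditivity. ∎

**Lemma 8.3.** *If $f$ is of class $C^1$, $0\le f'\le1$ and $0<\lambda\le1/2$, then*
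$$\mathrm E\exp\left\{\lambda Zf(Z)-\frac{\lambda^2}2f(Z)^2-\lambda(1+\lambda)f'(Z)\right\}\le1.$$

*Proof.* The map $u\mapsto u-\lambda f(u)$ is a diffeomorphism of $\mathbb R$, so $\int(1-\lambda f'(u))\,\varphi(u-\lambda f(u))\,du=1$. It remains to note that $\log(1-v)\ge-(1+\lambda)v$ for $0\le v\le\lambda$. ∎

**Lemma 8.4.** *For each $\nu\in(0,2)$, the function $\psi$ of Section 1 is well defined and satisfies (4). For each $\rho\in(0,1)$, there is $\nu\in(0,2)$ such that*
$$\nu-\rho y^2\ge\frac{2q(\rho)}{\sqrt{q(\rho)+\rho}}.$$

*Proof.* We have $\psi'(0)=\nu/2$ and $\psi''=\psi\psi'-u$. As long as $0<\psi'<1$, we get $0\le\psi\le u$ and $\psi''\le0$. Hence $\psi'\le\nu/2$ and $\psi''\le-(1-\nu^2/4)u$.

Thus $\psi'$ reaches zero at a point $y$ with $y^2\le\nu/(1-\nu^2/4)$. At that point $\psi(y)^2=y^2-\nu$, and (4) follows. Since $\psi''(y)=-y\ne0$, the point $y$ depends continuously on $\nu$.

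Let $U$ have the density $h$ proportional to $\exp(-\int_0^u\psi)$. The probability $\mathrm{pr}(|U|>y)$ is continuous in $\nu$, and we find its limits.

- As $\nu\to0$, we have $y\to0$ and $h\le y/2$. The probability tends to one.
- As $\nu\to2$, the solution tends to the identity in $C^1$ on compact sets, so $y\to\infty$. The laws of $U$ are tight because $\psi$ is nondecreasing. The probability tends to zero.

We can therefore choose $\nu$ such that $\mathrm{pr}(|U|>y)=\rho$. Set $F=\mathrm E\psi(U)^2$ and $N=\mathrm E(U^2\mathbf 1_{|U|\le y})$. Integration by parts gives $\mathrm E\psi'(U)=F$. Taking expectations in (4), we get
$$\nu-\rho y^2=F+N\ge2\sqrt{FN}.$$

It remains to prove $FN\ge q^2/(q+\rho)$, where $q=q(\rho)$. This is a Cramér–Rao inequality for the trimmed second moment. Write $U=\Lambda(Z)$, where $\Lambda$ is an odd increasing $C^1$ diffeomorphism. Then $\Lambda(z)=y$ for $z=z_\rho$. Let $g$ be the function of Lemma 8.5. Two integrations by parts give
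$$\mathrm E\frac{g'(Z)}{\Lambda'(Z)}=\mathrm E\{\psi(U)g(Z)\}\le\sqrt{F\,\mathrm Eg(Z)^2},$$
$$\mathrm E\{g'(Z)\Lambda'(Z)\}=\int_{-z}^z\Lambda'(u)\{\varphi(u)-\varphi(z)\}\,du=\mathrm E(UZ\mathbf 1_{|Z|\le z})\le\sqrt{Nq}.$$
By the Cauchy–Schwarz inequality, the product of the left sides is at least $(\mathrm Eg'(Z))^2=q^2$. Hence $FN\ge q^3/\mathrm Eg(Z)^2\ge q^2/(q+\rho)$. ∎

**Lemma 8.5.** *Let $\rho\in(0,1)$, $z=z_\rho$, $q=q(\rho)$ and $g(u)=\int_0^u\{1-\varphi(z)/\varphi(v)\}_+\,dv$. Then $\mathrm Eg'(Z)=q$ and $\mathrm Eg(Z)^2\le q(q+\rho)$.*

*Proof.* First, $\mathrm Eg'(Z)=1-\rho-2z\varphi(z)=q$. Let $g_j$ be the coefficients of $g$ in the orthonormal Hermite basis. Since $g$ is odd and $g_1=q$,
$$\mathrm{Var}\,g'(Z)=\sum_{j\ge3}jg_j^2\ge3\{\mathrm Eg(Z)^2-q^2\}.$$
It thus suffices to prove $\mathrm{Var}\,g'(Z)\le3q\rho$.

If $1-q\le3\rho$, this follows from $0\le g'\le1$, which gives $\mathrm{Var}\,g'(Z)\le q(1-q)$.

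Suppose $1-q>3\rho$. Set $D(z)=e^{-z^2/2}\int_0^ze^{u^2/2}du$, so that
$$\mathrm E\{1-g'(Z)\}^2=\rho+2\varphi(z)D(z).$$
With $v=z^2/2$,
$$e^v\left\{\frac32-zD(z)\right\}=\frac32+\sum_{j\ge1}\left(\frac32-\frac{2j}{2j-1}\right)\frac{v^j}{j!}\ge\frac32-\frac v2+\frac{v^2}{12}>0.$$
The function $z\mapsto\mathrm{pr}(|Z|>z)-\varphi(z)D(z)$ therefore has the negative derivative $\varphi(z)\{2zD(z)-3\}$. It vanishes at infinity, so $\varphi(z)D(z)\le\rho$. Consequently,
$$\mathrm{Var}\,g'(Z)\le3\rho-(1-q)^2\le3\rho-3\rho(1-q)=3q\rho.\qquad∎$$
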